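# The λ–ε Tradeoff of the Q(λ) Operator on Random MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harutyunyan et al. proved that iterating their off-policy Q$^\pi(\lambda)$ operator converges when $\lambda\epsilon<(1-\gamma)/\gamma$, where $\epsilon$ is the distance between the target and behavior policies. We determine how far this condition can be relaxed on a large random tabular MDP. Each state-action pair has $b$ equally likely random successors, and the policies are fixed before the successors are drawn. We prove a sharp threshold, with convergence below it and a divergent pair of policies above it, both with probability tending to one. For $\lambda=1$ the threshold is $\epsilon=\sqrt{2b/\gamma^2-1}-1$. This is less than twice the original bound when $b=1$, exceeds $0.73$ when $b=2$, and imposes no restriction when $b\ge5$. In the same model, the sampled algorithm with visit-count stepsizes and geometric episode lengths converges for any fixed $\lambda$, $\epsilon$ and $b$. The divergence result rests on a lower bound for the spectrum of a sparse non-Hermitian matrix pencil.

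## 1 Introduction

A multi-step method that learns about a target policy $\pi$ from the actions of a behavior policy $\mu$ must account for the difference between them. Importance sampling, Tree Backup and Retrace do so by rescaling the eligibility trace [2, 3]. The Q$^\pi(\lambda)$ algorithm of Harutyunyan, Bellemare, Stepleton and Munos [1] keeps the trace and corrects the rewards. Its guarantee requires

$$\lambda\epsilon<\frac{1-\gamma}{\gamma},\qquad \epsilon=\max_x\|\pi(\cdot|x)-\mu(\cdot|x)\|_1. \tag{1}$$

For $\gamma=0.99$ and $\lambda=1$, the policies must agree to about one percent. At $\lambda=1$ the condition cannot be relaxed for all MDPs, as an example in Section 4 shows. Yet learning is often stable well outside it [4]. This leaves open how far (1) can be improved on a typical MDP.

We answer this question for the equal-probability version of the random MDPs commonly used as benchmarks [5], with policies chosen independently of the transitions. The proof of (1) adds the absolute values of signed corrections. On a random MDP their squares add instead, and stability is governed by a Euclidean norm.

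The resulting threshold depends strongly on the number $b$ of successors. On almost every deterministic MDP, the bound for $\lambda=1$ cannot be doubled. With two successors, the permitted $\epsilon$ no longer vanishes as $\gamma\to1$. With five, and no fewer, the tradeoff disappears for every discount factor.

The harder half is divergence. Large norms of matrix powers over a limited time do not force a non-normal matrix to have a large eigenvalue. We locate eigenvalues by redrawing the transitions of $\sqrt n$ of the $n$ states and comparing the two characteristic polynomials.

We first define the model and reduce the operator to a matrix pencil. We then state the thresholds and prove them. Numerical values and a comparison with earlier work close the paper.

## 2 Preliminaries

Consider an MDP with states $\mathcal X=\{1,\dots,n\}$, a finite set $\mathcal A$ of at least two actions, transitions $P$, rewards $r$ and discount $\gamma\in(0,1)$. For any array $c(a|x)$, not necessarily a policy, put

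$$(P^cQ)(x,a)=\sum_{y,a'}P(y|x,a)\,c(a'|y)\,Q(y,a').$$

The value $Q^\pi$ is the fixed point of $\mathcal T^\pi Q=r+\gamma P^\pi Q$. For $\lambda\in[0,1]$, the operator of [1] is

$$\mathcal R^\pi_\lambda Q=Q+(I-\lambda\gamma P^\mu)^{-1}(\mathcal T^\pi Q-Q).$$

It satisfies $\mathcal R^\pi_\lambda Q-Q^\pi=M(Q-Q^\pi)$, where

$$M=\gamma(I-\lambda\gamma P^\mu)^{-1}(P^\pi-\lambda P^\mu).$$

The control operator $\mathcal R^*_\lambda$ takes $\pi$ greedy with respect to $Q$.

We say that a linear iteration *converges* if its error matrix has spectral radius below one. It *diverges* if the radius exceeds one. In that case the iterates are unbounded for every $Q_0$ outside a proper affine subspace.

**The random model.** Fix an integer $b\ge1$. For each pair $(x,a)$, draw $b$ states independently and uniformly, and give each draw transition probability $1/b$. The case $b=1$ is a uniformly random deterministic MDP.

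The parameters $\gamma,\lambda,b,|\mathcal A|$ stay fixed as $n\to\infty$. The policies may vary with the state and with $n$, but they are **chosen before the transitions are drawn**. Rewards are arbitrary, since $M$ does not involve them. We write *w.h.p.* for "with probability tending to one", and use the norm

$$\|c\|_2^2=\frac1n\sum_{x,a}|c(a|x)|^2 .$$

## 3 The Return Operator as a Matrix Pencil

Each state $x$ has $d=b|\mathcal A|$ successors $y_{x,1},\dots,y_{x,d}$. If successor $j$ belongs to action $a$, give it the weight

$$w_{x,j}(\zeta)=\frac\gamma b\Big(\zeta\,\pi(a|x)+(1-\zeta)\lambda\,\mu(a|x)\Big),\qquad \zeta\in\mathbb C. \tag{2}$$

Let $\tilde B(x,y)=\sum_jw_{x,j}\mathbb I\{y_{x,j}=y\}$. The identity $\det(I-UV)=\det(I-VU)$ gives

$$\det(I-\lambda\gamma P^\mu)\det(I-\zeta M)=\det\big(I-\gamma P^{\zeta\pi+(1-\zeta)\lambda\mu}\big)=\det(I-\tilde B).$$

Define the centered matrix and its determinant by

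$$B(x,y)=\sum_jw_{x,j}\Big(\mathbb I\{y_{x,j}=y\}-\frac1n\Big),\qquad F(\zeta)=\det(I-B(\zeta)). \tag{3}$$

The constant vector is an eigenvector of $\tilde B$ with eigenvalue $\gamma(\zeta+(1-\zeta)\lambda)$, and of $B$ with eigenvalue $0$. The two matrices agree modulo constant vectors. Hence

$$\det(I-\tilde B)=(1-\lambda\gamma)(1-\zeta\eta)F(\zeta),\qquad \eta=\frac{\gamma(1-\lambda)}{1-\lambda\gamma}\in[0,1).$$

Thus the reciprocal of every zero of $F$ is an eigenvalue of $M$, and the only other possible eigenvalues are $0$ and $\eta$.

The zeros will be located using

$$g_x(\zeta)=\sum_j|w_{x,j}(\zeta)|^2,\qquad g(\zeta)=\frac1n\sum_xg_x(\zeta)=\frac{\gamma^2}b\,\|\zeta\pi+(1-\zeta)\lambda\mu\|_2^2 .$$

Each of these functions has the form $a+c|\zeta-\zeta_0|^2$, with $a,c\ge0$ and $\zeta_0$ real. On a disc with real center, it therefore attains its maximum at an end of the real diameter.

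## 4 Algorithms and Thresholds

We consider the iteration of $\mathcal R^\pi_\lambda$, its sampled version, and the iteration of $\mathcal R^*_\lambda$ near $Q^*$. All statements concern the model of Section 2. For $\epsilon\in[0,2]$, set

$$\psi(\lambda,\epsilon)=\big(|1-2\lambda|+h\big)^2+h^2,\qquad h=\epsilon\min(\lambda,\tfrac12).$$

**Theorem 1 (the tradeoff).** *Consider $Q_{k+1}=\mathcal R^\pi_\lambda Q_k$.*

*(a) If $\gamma^2\psi(\lambda,\epsilon)<b$, then for any policies at distance at most $\epsilon$, the iteration converges w.h.p.*

*(b) If $\gamma^2\psi(\lambda,\epsilon)>b$, there are state-independent policies at distance $\epsilon$ for which it diverges w.h.p.*

For $b\ge2$ we can also decide individual pairs of policies, and allow a stepsize.

**Theorem 2 (given policies).** *Let $b\ge2$.*

*(a) Suppose that $\|\pi\|_2$, $\|\mu\|_2$ and $\|\pi-\mu\|_2$ have limits, and fix $\alpha\in(0,1]$. The iteration $Q_{k+1}=(1-\alpha)Q_k+\alpha\mathcal R^\pi_\lambda Q_k$ converges w.h.p. if*

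$$\gamma\lim_n\|\alpha\pi-2\lambda\mu\|_2<(2-\alpha)\sqrt b,$$

*and diverges w.h.p. if the reverse strict inequality holds.*

*(b) Suppose that $\pi\ne\lambda\mu$ and that neither policy depends on the state or on $n$. Define the closed disc*

$$\mathcal D=\{z\in\mathbb C:\ \sqrt b\,|z|\le\gamma\|\pi-\lambda(1-z)\mu\|_2\}.$$

*Any fixed neighborhood of $\mathcal D\cup\{\eta\}$ contains the spectrum of $M$ w.h.p. Any fixed neighborhood of a boundary point of $\mathcal D$ contains an eigenvalue w.h.p.*

The sampled algorithm is Algorithm 1 of [1]. The trace $e$ is reset to zero at the start of each episode. After each transition of episode $k$, every pair is updated by

$$e(x,a)\leftarrow\lambda\gamma e(x,a)+\mathbb I\{(x_t,a_t)=(x,a)\},\qquad Q(x,a)\leftarrow Q(x,a)+\alpha_k(x,a)\,\delta_t\,e(x,a),$$

where $\delta_t=r_t+\gamma\mathbb E_\pi Q(x_{t+1},\cdot)-Q(x_t,a_t)$.

**Theorem 3 (sampled updates).** *Let the episodes be independent, start from a fixed distribution that charges every pair, follow $\mu$, and stop after each transition with a fixed probability $q\in(0,1)$. Let $1/\alpha_k(x,a)$ be one plus the number of visits to $(x,a)$ before episode $k$. For any $\lambda\in[0,1]$, $b\ge1$ and policies $\pi,\mu$, the MDP is w.h.p. such that $Q_k\to Q^\pi$ almost surely.*

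**Corollary 1 (control, locally).** *Fix actions $a^*(x)$ in advance. Suppose that the rewards make $a^*(x)$ the unique optimal action at each $x$, as $r(x,a)=\mathbb I\{a=a^*(x)\}$ does. Let the behavior be any fixed mixture of the greedy and uniform policies. For any $\lambda\in[0,1]$ and $b\ge1$, w.h.p. $Q^*$ is a locally exponentially stable fixed point of $\mathcal R^*_\lambda$.*

### Discussion

At $\lambda=1$ the threshold of Theorem 1 is $\epsilon=\sqrt{2b/\gamma^2-1}-1$. For $b=1$ this is smaller than $2(1-\gamma)/\gamma$. For $b=2$ it exceeds $\sqrt3-1$. Since $\psi\le\psi(1,2)=5$, there is no restriction when $b\ge5$.

The rate also improves. At $\lambda=1$, the contraction factor in [1] is $\gamma\epsilon/(1-\gamma)$. In the setting of Theorem 2(b), the limiting spectral radius is at most $\gamma\|\pi-\mu\|_2/(\sqrt b-\gamma)$, which stays bounded as $\gamma\to1$.

Having many successors does not by itself give these gains. Split the states into two classes, let action 1 preserve the class, and let action 2 switch it. Take $\lambda=1$, $\mu=(1,0)$ and $\pi=(1-\epsilon/2,\epsilon/2)$. The vector of class signs is an eigenvector of $\tilde B$ with eigenvalue $\gamma(1-\zeta\epsilon)$. So $M$ has the eigenvalue $-\gamma\epsilon/(1-\gamma)$, and (1) is tight on this MDP however many successors are used.

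## 5 Analysis

We first show that $F$ has no zeros where $g<1$, and then that zeros approach the circle $g=1$. Both statements require the individual weights to have modulus below one. The theorems follow in Sections 5.3 and 5.4.

In Sections 5.1 and 5.2, $B$ and $F$ are given by (3) with arbitrary deterministic weights that are affine in $\zeta$ and have uniformly bounded coefficients. The variable $\zeta$ stays in a bounded set. Constants $C$ may change from line to line but do not depend on $n$. We write $Z_n=O_P(a_n)$ if $\lim_{t\to\infty}\limsup_n\mathbb P(|Z_n|>ta_n)=0$.

Put $K_x(\zeta,\zeta')=\sum_jw_{x,j}(\zeta)\overline{w_{x,j}(\zeta')}$ and $K=\frac1n\sum_xK_x$. The rows of $B$ are independent and centered, and

$$\mathbb E\,B(x,y;\zeta)\overline{B(x,y';\zeta')}=K_x(\zeta,\zeta')\Big(\frac{\mathbb I\{y=y'\}}n-\frac1{n^2}\Big). \tag{4}$$

Consider a product of a fixed number $i$ of entries of row $x$, possibly conjugated, evaluated at $\zeta_1,\dots,\zeta_i$.

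- **(R1)** If the entries occupy $h$ distinct columns, the expectation is $O(n^{-h})$.
- **(R2)** If they occupy one column, the expectation is zero for $i=1$. For $i\ge2$ its modulus is at most $\frac1n\sum_j\prod_{l\le i}|w_{x,j}(\zeta_l)|+O(n^{-2})$.

Indeed, an entry is $O(1/n)$ unless its column is a successor of $x$. Any $h$ given columns are all successors with probability $O(n^{-h})$, and a given column is drawn twice with probability $O(n^{-2})$.

We also use a consequence of the mean-value inequality.

- **(H)** If a random holomorphic function has second moment at most $v$ throughout an open set, its supremum over a fixed compact subset has second moment at most $Cv$.

### 5.1 Absence of zeros

A *system* $\sigma$ is a possibly empty set of vertex-disjoint directed cycles on $\mathcal X$, with loops allowed. Let $B(\sigma)$ be the product of the entries of $B$ along its edges, and let $s(\sigma)=(-1)^{\#\text{cycles}}$. Then

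$$F=\sum_\sigma s(\sigma)B(\sigma). \tag{5}$$

**Lemma 1.** *For any family $\mathcal C$ of systems and any fixed signs,*

$$\mathbb E\Big|\sum_{\sigma\in\mathcal C}\pm B(\sigma)\Big|^2\le\sum_{\sigma\in\mathcal C}\ \prod_{x\in\sigma}\frac{g_x}n .$$

*Systems with $\ell$ vertices contribute at most $g^\ell$ to the right side. Those that also contain $i$ prescribed states contribute at most $(C\ell/n)^ig^{\ell-i}$.*

*Proof.* Terms with different vertex sets are orthogonal, because some centered row occurs only once in their product. Fix a vertex set $V$. By (4), the Gram matrix of the monomials $\prod_{x\in V}B(x,y_x)$ is the tensor product of the matrices $\frac{g_x}n(I-\frac1n\mathbf 1\mathbf 1^\top)$. It is therefore at most $\prod_{x\in V}(g_x/n)$ times the identity, which proves the inequality.

A set of size $\ell$ carries $\ell!$ systems, as many as it has orderings. Summing over ordered tuples, and dropping the requirement that their entries differ, gives the last two claims. ∎

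The next proof follows the characteristic-polynomial method of [6, 7].

**Lemma 2.** *Let $\mathcal K\subset\mathbb C$ be compact and $\theta<1$. Suppose that, for all large $n$, both $g\le\theta$ and $\max_{x,j}|w_{x,j}|^2\le\theta$ on $\mathcal K$. Then $\max_{\mathcal K}1/|F|=O_P(1)$. In particular, $F$ has no zero in $\mathcal K$ w.h.p.*

*Proof.* After increasing $\theta$ slightly, the hypotheses hold on a fixed open neighborhood $U$ of $\mathcal K$. We first show that, for fixed $k$ and $\zeta\in U$,

$$\limsup_n\mathbb E|\operatorname{tr}B^k|^2\le2k^2\theta^k. \tag{6}$$

Expand the left side over pairs of closed walks of length $k$. If their union has $v$ vertices and $e$ distinct edges, then $e\ge v$. By (R1), the pairs with $e>v$ contribute $O(1/n)$ in total.

When $e=v$, each walk winds around one simple cycle, and the two cycles are equal or disjoint. For $i\ge2$, put $p_i=\frac1n\sum_{x,j}|w_{x,j}|^i\le\theta^{i/2}$. By (R2), the two cases contribute, up to $o(1)$, at most

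$$\sum_{\ell\mid k}\ell\,p_{2k/\ell}^{\,\ell}\le k^2\theta^k\qquad\text{and}\qquad\Big(\sum_{\ell\mid k,\ \ell<k}p_{k/\ell}^{\,\ell}\Big)^2\le k^2\theta^k .$$

This proves (6).

Now let $f_n(t,\zeta)=\det(I-tB(\zeta))$ on $\Omega=\{|t|<\theta^{-1/2}\}\times U$. Lemma 1 gives $\mathbb E|f_n|^2\le(1-|t|^2\theta)^{-1}$. By (H) and Montel's theorem, the laws of $f_n$ are tight for locally uniform convergence. Let $f$ be any subsequential limit in distribution.

As a formal series in $t$, we have $f_n=\exp(-\sum_kt^k\operatorname{tr}B^k/k)$. Each trace is a fixed polynomial in the first $k$ Taylor coefficients of $f_n$. Define $\tau_k(\zeta)$ from $f$ by the same polynomials. Then (6) and Fatou's lemma give $\mathbb E|\tau_k(\zeta)|^2\le2k^2\theta^k$.

By (H), the series $\sum_kt^k\tau_k/k$ almost surely converges locally uniformly on $\Omega$. Comparing Taylor coefficients gives $f=\exp(-\sum_kt^k\tau_k/k)$. Thus $\min_{\mathcal K}|f(1,\cdot)|>0$ almost surely for every subsequential limit, which proves the lemma. ∎

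### 5.2 Existence of zeros

We need moment bounds for cycles of logarithmic length. Put $L=\lceil\log^2n\rceil$. Call a tuple of systems *branched* if its union has more distinct edges than vertices, or equivalently, if some vertex has two out-neighbors. Two different cycles that share a vertex are branched.

**Lemma 3.** *Suppose that $g\le1$ and $\max_{x,j}|w_{x,j}|\le1$ at $\zeta_1,\dots,\zeta_4$. Write $B_i$ for $B(\sigma_i)$ evaluated at $\zeta_i$, or for its conjugate. Let $R$ consist of one or two states. Then*

$$\sum\Big(|\mathbb E\,B_1B_2B_3B_4|+|\mathbb E\,B_1B_2|\,|\mathbb E\,B_3B_4|\Big)\le L^Cn^{-|R|-1}.$$

*The sum is over branched quadruples of systems, with at most $L$ vertices each, whose union contains $R$.*

*Proof.* Let the union have $\chi\ge1$ more edges than vertices. Call a vertex *special* if it lies in $R$ or has in-degree or out-degree at least two. All in-degrees and out-degrees are positive, so the number $v$ of special vertices satisfies $v\le2\chi+2$. Also $v\le4L$.

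The union splits into $v+\chi$ directed paths between special vertices, with ordinary interior vertices, together with isolated cycles of ordinary vertices. Each piece is contained in, or edge-disjoint from, each $\sigma_i$. Label it by the nonempty set $I$ of indices of the systems that contain it. The labelled pieces determine the quadruple.

Both summands factor over rows. By (R1), a special vertex of out-degree $h$ contributes at most $Cn^{-h}$. Together the special vertices contribute at most $C^vn^{-v-\chi}$.

By (R2), an ordinary vertex $x$ on a piece labelled $I$ contributes at most $\phi_I(x)/n$. Here $\phi_I=0$ if $|I|=1$, and otherwise

$$\phi_I(x)=\sum_j\prod_{i\in I}|w_{x,j}(\zeta_i)|+\frac Cn .$$

This also covers the second summand, where a row that occurs in both expectations contributes $O(n^{-2})$. The hypotheses and Cauchy–Schwarz give $\frac1n\sum_x\phi_I(x)\le1+C/n$.

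Summing over the label, length and interior vertices of one path therefore gives at most $CL$. Summing over all collections of labelled isolated cycles gives at most

$$\exp\Big(15\sum_{\ell\le L}\frac{(1+C/n)^\ell}\ell\Big)\le L^C.$$

There are at most $n^{v-|R|}$ choices of special vertices and $(v^2)^{v+\chi}$ choices of path endpoints. Since $v+\chi\le5\chi$, the total for given $v$ and $\chi$ is at most $n^{-|R|}(L^C/n)^\chi$. Summing over $v$ and $\chi$ proves the lemma. ∎

**Lemma 4.** *Suppose that $g$ converges pointwise to $\bar g$ as $n\to\infty$, that $\bar g(0)<1=\bar g(\zeta^*)$, and that $\limsup_n\max_{x,j}|w_{x,j}(\zeta^*)|<1$. Then any fixed neighborhood of $\zeta^*$ contains a zero of $F$ w.h.p.*

*Proof.* If there were no nearby zero, a high Taylor coefficient of $\log F$ would be very small. We show that redrawing some rows changes this coefficient by too much.

**Step 1: coordinates and parameters.** Completing the square gives

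$$K(\zeta,\zeta')=a+c\,(\zeta-\zeta_0)\overline{(\zeta'-\zeta_0)}.$$

The parameters depend on $n$. Because $\bar g$ is nonconstant and $\bar g(0)<1$, they converge, with $\lim c>0$ and $0\le\lim a<1$. Choose $\zeta_n^*\to\zeta^*$ with $g(\zeta_n^*)=1$. For a small fixed $p\in(0,1)$, substitute

$$\zeta=\zeta_0+(\zeta_n^*-\zeta_0)(1-p+pu).$$

From now on all functions are written in the variable $u$. Then

$$K(u,u')=a+(1-a)(1-p+pu)(1-p+p\overline{u'}). \tag{7}$$

Take $p$ small enough that, for large $n$, the disc $|u|\le2$ lies in the given neighborhood and all weights on it have modulus at most some fixed $\omega\in(0,1)$. By (7), $g\le1$ on the closed unit disc, and $g$ is bounded away from one on each smaller concentric disc. It suffices to find a zero in $|u|<2$.

Let $J=\lceil J_0\log n\rceil$, and let $k$ be a mode of the binomial law $\mathrm{Bin}(J,(1-a)p)$. Thus $(1-a)pJ-1\le k\le J$. First choose the constant $J_0$ large, and then a constant $\varrho<1$ close to one, so that for large $n$

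$$2^{-k}\le n^{-2},\qquad\omega^{2k}\le n^{-1},\qquad\varrho^{-k}\le n^{1/20}. \tag{8}$$

Fix a set $S$ of $m=\lfloor\sqrt n\rfloor$ states such that the coefficients of $\frac1m\sum_{x\in S}K_x$ differ from those of $K$ by $O(m^{-1/2})$. Such a set exists, because for a uniformly random set these differences have second moment $O(1/m)$.

**Step 2: the effect of the rows in $S$.** Let $F^\circ$ be the part of (5) formed by the systems that avoid $S$ and have at most $L$ vertices. For $x\in S$, let $Y_x$ be the sum of $B(\kappa)$ over cycles $\kappa$ of length at most $L$ that meet $S$ exactly in $x$. Put $Y=\sum_{x\in S}Y_x$. We claim that, uniformly on $|u|\le\varrho$,

$$F=F^\circ(1-Y)+O_P(n^{-1/2}),\qquad Y=O_P(n^{-1/4}). \tag{9}$$

By (H), it suffices to bound second moments on a slightly larger disc, where $g\le\theta<1$. Lemma 1 gives $\mathbb E|Y|^2\le Cm/n$, which is the second claim.

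Expand $F^\circ(1-Y)$. The terms of $F^\circ$, and the products in which $\kappa$ and $\sigma$ are disjoint, are distinct terms of (5) with the correct signs. Every other term of (5) has more than $L$ vertices or meets $S$ at least twice. By Lemma 1, the sum of those terms has second moment at most $C\theta^L+Cm^2/n^2=O(1/n)$.

It remains to bound $\sum_{x\in S}D_x$, where $D_x$ collects the products $s(\sigma)B(\kappa)B(\sigma)$ in which $\kappa$ contains $x$ and intersects $\sigma$. Such a pair is branched, because $\sigma$ avoids $x$. Lemma 3 with $R=\{x\}$ gives $\mathbb E|D_x|^2\le L^Cn^{-2}$.

The $D_x$ are orthogonal, since $D_x$ is linear in row $x$ and involves no other row of $S$. Their sum has second moment at most $L^Cm/n^2=o(1/n)$. This proves (9).

**Step 3: redrawing.** Redraw the successors of the states in $S$ independently, and mark the resulting quantities with a prime. The function $F^\circ$ does not change. Lemma 2 and (9) give $1/F^\circ=O_P(1)$ on $|u|\le\varrho$. Hence, uniformly on that disc,

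$$\log(F/F')=Y'-Y+O_P(n^{-1/2}), \tag{10}$$

where the principal logarithm is defined w.h.p.

Let $\mathcal E$ be the event that $F$ has no zero in $|u|<2$, and define $\mathcal E'$ likewise. Write $[u^k]$ for the $k$th Taylor coefficient. On $\mathcal E$, the polynomial $F$ has at most $n$ zeros $u_i$, and

$$\big|[u^k]\log F\big|=\frac1k\Big|\sum_iu_i^{-k}\Big|\le n2^{-k}\le\frac1n .$$

Set $\xi_x=[u^k]Y_x$, $\Delta_x=\xi_x-\xi_x'$ and $W=\sum_{x\in S}\Delta_x$. By Cauchy's estimate and (8), the error in (10) has $k$th coefficient $O_P(n^{-9/20})$. Therefore

$$\mathbb P(\mathcal E\cap\mathcal E')\le\mathbb P(|W|\le n^{-2/5})+o(1).$$

Let $\mathcal G$ be the σ-field generated by the rows outside $S$. Given $\mathcal G$, the two events are independent and equally likely. Jensen's inequality then gives

$$\mathbb P(\mathcal E)^2\le\mathbb P(|W|\le n^{-2/5})+o(1). \tag{11}$$

**Step 4: the variance of $W$.** Let $|u|,|u'|\le1$, and expand $\mathbb E\,Y_x(u)\overline{Y_x(u')}$ over pairs of cycles. Unequal pairs contribute $O(L^Cn^{-2})$, by Lemma 3 with two empty systems. By (4), an equal pair $\kappa$ contributes $\prod_{y\in\kappa}K_y(u,u')(n^{-1}-n^{-2})$.

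A cycle of length $\ell$ through $x$ is a sequence of $\ell-1$ distinct states outside $S$. We have $|K_y|\le C$ and $\frac1n\sum_y|K_y|\le1$. Allowing repeated states and states of $S$, and replacing $n^{-1}-n^{-2}$ by $n^{-1}$, thus changes the sum by $O(L^Cm/n^2)$. The unrestricted sum is $\frac{K_x}n\sum_{\ell=0}^{L-1}K^\ell$. By the choice of $S$,

$$\sum_{x\in S}\mathbb E\,Y_x(u)\overline{Y_x(u')}=\frac mn\Big(\sum_{\ell=1}^LK(u,u')^\ell+O(L^Cn^{-1/4})\Big).$$

Extract the coefficient of $u^k\overline{u'}^{\,k}$ by integrating over the two unit circles. By (7), every $K^\ell$ has nonnegative coefficients. If $N\sim\mathrm{Bin}(J,1-a)$, the coefficient in $K^J$ is

$$\mathbb E\Big[\mathbb P\big(\mathrm{Bin}(N,p)=k\mid N\big)^2\Big]\ge\mathbb P\big(\mathrm{Bin}(J,(1-a)p)=k\big)^2\ge\frac1{(J+1)^2}.$$

Given $\mathcal G$, the variables $\xi_x$ and $\xi_x'$ are independent and centered. Since $J\le L$ for large $n$, we obtain

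$$V:=\sum_{x\in S}\mathbb E|\Delta_x|^2=2\sum_{x\in S}\mathbb E|\xi_x|^2\ge\frac m{n(J+1)^2}=n^{-1/2-o(1)}. \tag{12}$$

**Step 5: $W$ is rarely small.** The weights are affine, so only cycles of length at least $k$ contribute to $\xi_x$. By Cauchy's formula and Jensen's inequality, $\mathbb E|\xi_x|^4$ is at most the largest fourth moment of that part of $Y_x$ on $|u|=1$.

In this fourth moment, quadruples of cycles that are not all equal are branched, and contribute at most $L^Cn^{-2}$. Since $\frac1n\sum_{y,j}|w_{y,j}|^4\le\omega^2$, (R2) and (8) bound the equal quadruples by

$$\frac Cn\sum_{\ell=k}^L(\omega^2+C/n)^{\ell-1}\le CLn^{-2}.$$

Thus $\mathbb E|\Delta_x|^4\le L^Cn^{-2}$. Markov's inequality and a union bound give

$$\max_{x\in S}|\Delta_x|\le n^{-1/3}\quad\text{w.h.p.} \tag{13}$$

For distinct $x,y\in S$, conditioning on $\mathcal G$ shows that

$$\operatorname{Cov}(|\Delta_x|^2,|\Delta_y|^2)=4\operatorname{Cov}(|\xi_x|^2,|\xi_y|^2).$$

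Use Cauchy's formula to expand the right side over two cycles through $x$ and two through $y$. If the two pairs share no vertex, they are independent and contribute nothing. Otherwise the quadruple is branched, so Lemma 3 with $R=\{x,y\}$ bounds the covariance by $L^Cn^{-3}$. Consequently,

$$\operatorname{Var}\Big(\sum_{x\in S}|\Delta_x|^2\Big)\le L^C\big(mn^{-2}+m^2n^{-3}\big)=o(V^2),$$

and $\sum_x|\Delta_x|^2\ge V/2$ w.h.p.

Given $\mathcal G$, the $\Delta_x$ are independent and symmetric. Multiplying them by independent uniform signs $s_x$ therefore preserves their joint law. For real numbers $t_x$, the Berry–Esseen theorem gives

$$\mathbb P\Big(\Big|\sum_xs_xt_x\Big|\le t\Big)\le C\,\frac{t+\max_x|t_x|}{(\sum_xt_x^2)^{1/2}}.$$

Condition on the $\Delta_x$, and apply this to their real or imaginary parts, whichever have the larger sum of squares. By (12) and (13),

$$\mathbb P(|W|\le n^{-2/5})\le o(1)+Cn^{-1/3}V^{-1/2}\longrightarrow0 .$$

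Now (11) gives $\mathbb P(\mathcal E)\to0$. ∎

### 5.3 The thresholds

We return to the weights (2). For $b\ge2$ and $|\zeta|\le1$,

$$|w_{x,j}(\zeta)|\le\frac\gamma b\big(\lambda\mu(a|x)+|\pi(a|x)-\lambda\mu(a|x)|\big)\le\gamma. \tag{14}$$

For every $b$, both $g(0)$ and $g(1)$ are at most $\gamma^2/b$.

*Proof of Theorem 1.* Fix a state. According to whether $\lambda\ge\frac12$ or $\lambda<\frac12$, write

$$2\lambda\mu-\pi=(2\lambda-1)\mu+(\mu-\pi)\qquad\text{or}\qquad\pi-2\lambda\mu=(1-2\lambda)\pi+2\lambda(\pi-\mu).$$

Either vector is a difference of two nonnegative vectors with masses at most $|1-2\lambda|+h$ and $h$, where $h=\epsilon\min(\lambda,\frac12)$. Its squared Euclidean norm is thus at most $\psi$. On the unit disc,

$$|w_{x,j}|^2\le g_x\le\max\{g_x(1),g_x(-1)\}\le\frac{\gamma^2}b\max\{1,\psi\}. \tag{15}$$

Under the hypothesis of (a), Lemma 2 excludes zeros from the closed unit disc. By Section 3, this proves (a).

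For (b), use the distributions $(1,0)$ and $(1-\epsilon/2,\epsilon/2)$ on the first two actions. Let the first be $\mu$ and the second $\pi$ if $\lambda\ge\frac12$, and exchange them otherwise. Then $g(-1)=\gamma^2\psi/b>1$, so $g(\zeta^*)=1$ for some $\zeta^*\in(-1,0)$.

For $b\ge2$, the weight condition of Lemma 4 is (14). For $b=1$, note that $\psi>1$ forces $\lambda,\epsilon>0$. The weight of the second action is $\gamma\zeta^*\epsilon/2$ in the first case and $\gamma\lambda(1-\zeta^*)\epsilon/2$ in the second. Its modulus lies strictly between zero and one. The two squared moduli sum to one, so both are below one.

Lemma 4 now gives a zero inside the unit disc w.h.p. Its reciprocal is an eigenvalue of $M$ outside the unit disc. ∎

*Proof of Theorem 2.* (a) An eigenvalue $z$ of $M$ satisfies $|1-\alpha+\alpha z|\ge1$ exactly when $1/z$ lies in the closed disc $\mathcal K_\alpha$ with real diameter $[-\alpha/(2-\alpha),1]$. Strict inequality corresponds to the interior. On this disc (14) holds, and

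$$g\Big(-\frac\alpha{2-\alpha}\Big)=\frac{\gamma^2\|\alpha\pi-2\lambda\mu\|_2^2}{b(2-\alpha)^2}.$$

If the limit of this quantity is below one, Lemma 2 applies to $\mathcal K_\alpha$. If it exceeds one, then $\bar g(\zeta^*)=1$ for some $\zeta^*\in(-\alpha/(2-\alpha),0)$. Lemma 4 then gives a zero in the interior of $\mathcal K_\alpha$.

(b) Here $g_x=g$ and each weight is repeated $b$ times, so $|w_{x,j}|^2\le g/2$. Lemma 2 applies to every compact subset of the disc $\{g<1\}$, and Lemma 4 applies at every point of its boundary. The map $\zeta\mapsto1/\zeta$ takes this disc to the exterior of $\mathcal D$. ∎

*Proof of Corollary 1.* Near $Q^*$, the greedy policy $\pi$ and the behavior $\mu$ are constant, and $\mathcal R^*_\lambda=\mathcal R^\pi_\lambda$. The action $a^*(x)$ is a mode of $\mu(\cdot|x)$, so $\sum_a\mu(a|x)^2\le\mu(a^*(x)|x)$. Hence

$$\sum_a\big(\pi(a|x)-2\lambda\mu(a|x)\big)^2=1-4\lambda\mu(a^*(x)|x)+4\lambda^2\sum_a\mu(a|x)^2\le1 .$$

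Thus (15) holds with $1$ in place of $\psi$, and Lemma 2 applies to the unit disc. ∎

### 5.4 Online convergence

We use a deterministic theorem of Walk and Zsidó [8]. Suppose that the arithmetic means of matrices $A_k$ and vectors $c_k$ converge to $A$ and $c$, and that the means of $\|A_k\|$ are bounded. If every eigenvalue of $A$ has positive real part, then the sequence

$$Q_k=Q_{k-1}+\tfrac1k(c_k-A_kQ_{k-1}) \tag{16}$$

converges to $A^{-1}c$.

*Proof of Theorem 3.* Put $\lambda'=(1-q)\lambda$, and form $M$ and the weights with $\lambda'$ in place of $\lambda$. On the disc $|\zeta-\frac12|\le\frac12$, we have $\operatorname{Re}\big(\zeta\,\overline{(1-\zeta)}\big)\ge0$. At each state, the sums $\sum_a\pi^2$, $\sum_a\lambda'\pi\mu$ and $\sum_a\lambda'^2\mu^2$ lie in $[0,1]$. Expanding the square in $g_x$ therefore gives

$$|w_{x,j}|^2\le g_x\le\frac{\gamma^2}b\,|\zeta+(1-\zeta)|^2\le\gamma^2 .$$

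This disc contains the reciprocals of all $z$ with $\operatorname{Re}z\ge1$. By Lemma 2, w.h.p. every eigenvalue of

$$A=I-M=(I-\lambda'\gamma P^\mu)^{-1}(I-\gamma P^\pi)$$

has positive real part. Fix an MDP with this property.

If $Q$ is held fixed during episode $k$, the accumulated update is $\operatorname{diag}(\alpha_k)(\hat c_k-\hat A_kQ)$, where the pairs $(\hat A_k,\hat c_k)$ are i.i.d. and integrable. Let $D$ be the positive diagonal matrix of expected visits per episode. After any visit, the transition $t$ steps later occurs with probability $(1-q)^t$. Thus

$$\mathbb E\hat A_k=DA,\qquad\mathbb E\hat c_k=DAQ^\pi .$$

By the strong law, $k\operatorname{diag}(\alpha_k)\to D^{-1}$ almost surely. The accumulated updates therefore have the form (16) and satisfy its hypotheses, with $c=AQ^\pi$.

Finally, traces are bounded, episode $k$ has length $O(\log k)$ almost surely, and $\alpha_k=O(1/k)$. Updating within the episode changes the coefficients of its affine map by $O(k^{-2}\log^2k)$. This changes $A_k$ and $c_k$ by $o(1)$, so the limit is still $Q^\pi$. ∎

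## 6 Numerical Values

Table 1 evaluates the thresholds for $\gamma=0.99$, the discount used in the experiments of [1]. The entries come from the formulas, not from simulation.

**Table 1.** Critical parameters for the iteration of $\mathcal R^\pi_\lambda$.

| Setting | Critical $\epsilon$ at $\lambda=1$ | Critical $\lambda$ at $\epsilon=2$ |
|---|---|---|
| Condition (1), all MDPs | 0.0101 | 0.0051 |
| Random, $b=1$ | 0.0201 | 0.0712 |
| Random, $b=2$ | 0.755 | 0.510 |
| Random, $b=3$ | 1.263 | 0.718 |
| Random, $b=4$ | 1.676 | 0.878 |
| Random, $b\ge5$ | no restriction | no restriction |

## 7 Related Work

### 7.1 Policy Evaluation

The operator, its error identity and condition (1) are due to Harutyunyan et al. [1]. Retrace [3] removes the condition by using behavior probabilities in the trace. For uncut traces, the radius $(1-\gamma)/\gamma$ reappears in the Taylor expansions of Tang, Valko and Munos [9]. Condition (1) also appears for distributional Q($\lambda$) [4], whose authors observe that it is conservative in practice.

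Chen et al. [10] give finite-sample bounds when $\lambda\le\pi/\mu$ pointwise. Ok et al. [11] give conditions on $\epsilon$ and $\lambda$ for a truncated operator. These are sufficient conditions for general transition structures. Theorems 1 and 2 assume random transitions, and in return give matching convergence and divergence results.

### 7.2 Control

Global convergence of $\mathcal R^*_\lambda$ is proved in [1] for $\lambda<(1-\gamma)/(2\gamma)$. Kozuno et al. [12] construct an MDP on which it oscillates with $\lambda=1$ and a fixed behavior policy. Corollary 1 allows every $\lambda$, but it is local and assumes an optimal policy fixed in advance. It does not settle the global control question raised in [1].

### 7.3 Random Matrices

The method behind Lemmas 1 and 2 was introduced by Bordenave, Chafaï and García-Zelada [6]. It was applied to sparse matrices by Coste [7], and to sums of permutation matrices by Coste, Lambert and Zhu [13]. Coste [14] bounds the second eigenvalue of sparse random directed graphs from above. Sah, Sahasrabudhe and Sawhney [15] prove that sparse i.i.d. Bernoulli matrices have a limiting spectral law, through control of small singular values.

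We know of no published result that covers the pencils of Lemma 4, and its proof needs no singular-value estimate. Bounding roots through power sums and splitting a graph into unbranched paths are classical techniques. Proving anti-concentration by comparison with a perturbed copy is in the spirit of Chatterjee [16].

## 8 Conclusion

On large random MDPs with policies fixed in advance, the $\lambda$–$\epsilon$ tradeoff for iterating the Q$^\pi(\lambda)$ operator has the sharp boundary $\gamma^2\psi(\lambda,\epsilon)=b$. At $\lambda=1$, the original condition is within a factor of two of this boundary for deterministic transitions. With two or more successors it is too small by a factor of order $1/(1-\gamma)$.

The proofs need the weights to be independent of the transitions. They therefore do not cover optimal policies for generic rewards, or sampled updates with a single shared stepsize, whose effective rates depend on visit frequencies. Finding the thresholds in those two cases remains open here.
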